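# Stabilizing Linear Systems via Discount Policy Gradient at Dimension-Free, Near-Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Fu and You (2021) showed that a discount policy gradient (PG) method stabilizes an unknown linear system in a number of iterations proportional to the optimal Linear Quadratic Regulator (LQR) cost. That cost is at least linear in the state dimension $n$, and each iteration contains an inner optimization loop. We give a discount PG method that needs no inner loop and whose guarantee does not involve $n$. Let $m$ be the number of inputs, let $\kappa$ bound the norm of the optimal value matrix, and let $L$ bound the norm of the dynamics. The method makes one policy update from $m$ rollouts per discount factor. It returns a stabilizing gain after $\tilde{\mathcal O}(\sqrt\kappa)$ iterations and $\tilde{\mathcal O}(m\kappa)$ simulated time steps in total. It assumes nothing about the open-loop spectrum and also applies to infinite-dimensional systems. If past transitions are stored, $\mathcal O(m\kappa\log(\kappa L))$ steps suffice. Conversely, every randomized algorithm, model-based or not, needs $\Omega(\min\{n,m\kappa\log L\})$ steps. This determines the simulation cost of stabilization up to a factor $\log\kappa$, and up to a constant when $L\ge\kappa$.

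## 1 Introduction

Policy gradient methods improve a controller directly from simulated trajectories. For the LQR they converge globally from any stabilizing gain (Fazel et al., 2018). Discounting supplies such a gain. The zero gain has finite cost when the discount factor is small, and one can alternate between improving the policy and raising the factor to one.

The main theorem of Zhao et al. (2021) bounds the number of these alternations by
$$
\frac{3\bar J-\underline\sigma(Q)}{\underline\sigma(Q)}\log\frac1{\gamma^0}. \tag{1}
$$
Here $\gamma^0$ is the initial discount factor, $\underline\sigma(Q)$ is the least eigenvalue of the state weight, and $\bar J$ exceeds the trace of the optimal value matrix. Since $\bar J\ge n\underline\sigma(Q)$, the bound grows with the state dimension even for systems that are easy to stabilize. This paper removes the dimension from the guarantee. It also counts every simulated time step, and shows that this count is nearly the best possible.

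### 1.1 Related work

**Discounting methods.** Lamperski (2020) combined an increasing discount factor with policy iteration. Perdomo et al. (2021b) proved an iteration bound that is quartic in the optimal cost, and (1) made it linear. The rollout count in the journal version (Zhao et al., 2025) scales as $\tilde{\mathcal O}(n^2m)$. Zhang et al. (2026) obtain a bound of the form (1) for static output feedback.

Closest to our aim, Toso et al. (2025) reduce the PG phase to $\tilde{\mathcal O}(n_u^2m)$ rollouts, where $n_u$ is the number of unstable modes. They exclude eigenvalues on the unit circle, and they first simulate the adjoint system by querying all $n$ basis vectors.

**Model-based and data-driven methods.** A noiseless system can be identified from $n+m$ transitions. Werner and Peherstorfer (2022) replace $n$ by the dimension of the subspace in which the states evolve. We use their observation that a gain matters only on the reachable subspace, although that subspace may be the whole space. Hu et al. (2022) and Zhang et al. (2025) identify only the unstable part, from a single trajectory and from outputs respectively. Their bounds depend on a gap between the stable and unstable spectra.

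**Policy optimization methods.** Our update is a projected version of the Gauss–Newton PG step of Fazel et al. (2018), which is Hewer's (1971) iteration. Its frequency-domain form is Newton's method for spectral factorization (Wilson, 1972). Computing gradients from closed-loop responses is the idea of iterative feedback tuning (Hjalmarsson et al., 1998). Perdomo et al. (2021a) give dimension-free regret bounds for LQR in Hilbert space, starting from a stabilizing controller.

**Lower bounds.** Hardness results for stabilization have relied on noise (Tsiamis et al., 2022; Zeng et al., 2023) or on the absence of resets (Chen and Hazan, 2021). Ours allows exact answers to arbitrary queries. It borrows the rotation-invariance argument for matrix-vector queries from Braverman et al. (2020); see Dereziński et al. (2026) for such bounds on solving linear equations. It also uses a Poisson integral constraint of the type introduced by Freudenberg and Looze (1985).

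### 1.2 Contribution

First, Theorem 5 replaces (1) by $\mathcal O(\sqrt\kappa\log^4(\kappa L))$ iterations, each with one policy update. The choice $\kappa=\bar J/\underline\sigma(Q)$ is allowed, but $\kappa$ can also stay bounded as $n\to\infty$. Second, the whole run uses $\mathcal O(m\kappa\log^5(\kappa L))$ on-policy simulator steps, or $\mathcal O(m\kappa\log(\kappa L))$ with stored data. No spectral gap, adjoint or bound on $n_u$ is needed. Third, Theorem 8 gives a nearly matching lower bound for all algorithms.

The method observes simulated states, as does that of Toso et al. (2025), whereas Zhao et al. (2021) use only trajectory costs. Its iteration bound also has more logarithmic factors than (1).

**Notations.** We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the operator norm, ${}^*$ for the adjoint, $\|x\|_P^2=x^*Px$, and $t_+=\max\{t,0\}$. For a gain $K$, set $\bar K=[K\;\;I]$. For a matrix function $f$ of a complex variable, set $|f|_\varrho=\max_{|q|=\varrho}\|f(q)\|$. Analytic on a closed disc means analytic on a neighborhood of it. Constants in $\mathcal O$ and $\Omega$ are absolute, and $\tilde{\mathcal O}$ hides logarithmic factors.

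## 2 Problem Formulation

We study the unknown system
$$
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .
$$
The case $n=\infty$ is allowed, meaning that the state space is a real Hilbert space and $A,B$ are bounded. A *simulator step* takes $(x,u)$ and returns $Ax+Bu$. The goal is a gain $K$ with $\rho(A-BK)<1$.

The discounted LQR minimizes $\sum_t\gamma^t(x_t^\top Qx_t+u_t^\top Ru_t)$ for user-chosen $Q,R\succ0$. We work in the coordinates $Q^{1/2}x$ and $R^{1/2}u$, so that $Q=I$ and $R=I$. Write $\gamma=r^2$, and let $\|x_0\|^2_{P_r}$ be the optimal cost from $x_0$.

**Assumption 1.** Some gain $K$ satisfies $\rho(A-BK)<1$.

**Assumption 2.** Numbers $\kappa,L\ge2$ are known such that $\|P_1\|\le\kappa$ and $\|[A\;\;B]\|\le L$.

The bound $\kappa$ plays the role of $\bar J/\underline\sigma(Q)$ in (1), with the norm in place of the trace. The bound $L$ determines the initial discount factor.

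We use the following standard facts; see Zabczyk (1974) for the Hilbert space case. For $0<r\le1$, we have $I\preceq P_r\preceq P_1$, and $P_r$ solves the Riccati equation. With
$$
H_r=I+r^2B^\top P_rB,\qquad K_r=r^2H_r^{-1}B^\top P_rA,
$$
that equation says that for all real or complex $x,u$,
$$
\|x\|^2+\|u\|^2+r^2\|Ax+Bu\|_{P_r}^2=\|x\|_{P_r}^2+\|u+K_rx\|_{H_r}^2 . \tag{2}
$$
Taking $u=-K_rx$ and using Assumption 2 gives
$$
\|\bar K_r\|^2\le\kappa,\qquad r^2\|(A-BK_r)x\|_{P_r}^2\le(1-1/\kappa)\|x\|_{P_r}^2,\qquad I\preceq H_r\preceq2\kappa L^2I . \tag{3}
$$
Call $K$ *admissible* if $\|K\|\le\sqrt\kappa$. Every $K_r$ is admissible.

## 3 Policy gradient and impulse responses

This section expresses stability and the PG step through $m$ trajectories. It then finds how long these trajectories must be, which also fixes the discount schedule.

The $j$-th *impulse rollout* of $K$ starts at $x_0=0$, applies the $j$-th unit vector as $u_0$, and then applies $u_t=-Kx_t$. If the simulator cannot be reset to zero, one can subtract two rollouts with a common initial state. Placing the $m$ rollouts side by side gives matrices
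$$
Z_t=\begin{bmatrix}X_t\\U_t\end{bmatrix},\qquad X_0=0,\quad U_0=I,\qquad X_t=(A-BK)^{t-1}B,\quad U_t=-KX_t\quad(t\ge1).
$$
The series $Z_K(q)=\sum_tZ_tq^t$ has upper block $X_K(q)=q(I-q(A-BK))^{-1}B$, and
$$
X_K=q[A\;\;B]Z_K,\qquad \bar KZ_K=I. \tag{4}
$$

**Lemma 1.** *For gains $K,K'$, let $D=\bar K'Z_K=I+(K'-K)X_K$. Then $Z_{K'}D=Z_K$ near $q=0$. If $\varrho\,\rho(A-BK)<1$ and $D(q)$ is invertible for all $|q|\le\varrho$, then $\varrho\,\rho(A-BK')<1$.*

*Proof.* We have
$$
I-q(A-BK')=\big(I-q(A-BK)\big)\big(I+X_K(K'-K)\big). \tag{5}
$$
The last factor is invertible exactly when $D$ is, which proves the second claim. Equation (5) also gives $X_{K'}=X_KD^{-1}$. Hence the lower block of $Z_{K'}$ is $I-K'X_KD^{-1}=(I-KX_K)D^{-1}$. ∎

Given observed rollouts $\hat Z_0,\dots,\hat Z_\tau$ of $K$, with state blocks $\hat X_t$, form the $m\times m$ correlations
$$
C_t=\sum_{s=0}^{\tau-t}\gamma^s\hat Z_s^\top\hat Z_{s+t},\qquad0\le t\le\tau .
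$$
To interpret them, suppose that the data are exact, that $\tau=\infty$, and that $K$ has a finite discounted value matrix $P$. Then
$$
C_0=I+\gamma B^\top PB,\qquad C_t=(\gamma B^\top PA-C_0K)X_t\quad(t\ge1).
$$
Up to constants, $\operatorname{Tr}C_0$ is the discounted cost for the initial covariance $BB^\top$. Its gradient in $K$ is $-2\sum_{t\ge1}\gamma^tC_tX_t^\top$. The Gauss–Newton step $K^{\rm GN}=\gamma C_0^{-1}B^\top PA$ satisfies $(K^{\rm GN}-K)X_t=C_0^{-1}C_t$.

The data therefore reveal the Gauss–Newton step on the visited states. We project that step onto the admissible gains:
$$
K^+\in\operatorname*{argmin}_{\|K'\|\le\sqrt\kappa}\big|C_0^{1/2}\mathcal R(K')C_0^{-1/2}\big|_r,\qquad
\mathcal R(K')=\sum_{t=1}^\tau\big[(K'-K)\hat X_t-C_0^{-1}C_t\big]q^t . \tag{6}
$$
The rows of $K'$ may be restricted to the span of the observed states. Thus (6) is a convex program over a compact set in at most $m^2\tau$ variables, whatever $n$ is.

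The next lemma shows that the optimal response decays at a rate of order $\kappa^{-1/2}$ when $\gamma$ is bounded away from one. The slower rate $\kappa^{-1}$ from (3) is needed only at the end of the schedule. Write $Z_r=Z_{K_r}$, $X_r=X_{K_r}$ and $W_r=Z_rH_r^{-1/2}$, and define
$$
\mu(r)=\min\{1,\ \log(1/r)+1/\kappa\},\qquad\sigma(r)=\tfrac1{10}\sqrt{\mu(r)/\kappa}\ \ge\ \tfrac1{10\kappa}.
$$

**Lemma 2.** *The function $W_r$ extends analytically to $|q|\le re^{\sigma(r)}$, where $\|W_r(q)\|\le5\kappa L$. Moreover, $W_r^*W_r=I$ for $|q|=r$, and $W_r^*W_r\succeq I$ for $r\le|q|\le re^{\sigma(r)}$.*

*Proof.* Let $\mu=\mu(r)$, $\sigma=\sigma(r)$ and $w=e^{1/(2\kappa)}$. Since $\sigma\le\mu/10$, we have $re^\sigma<w$. By (3), $Z_{K_1}$ is analytic on $|q|<w$. Lemma 1 gives $Z_r=Z_{K_1}(\bar K_rZ_{K_1})^{-1}$, and the inverted factor is $m\times m$. So $Z_r$ is meromorphic on $|q|<w$, and (4) holds there.

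Substituting $(x,u)=Z_r(q)\xi$ into (2) gives
$$
\|Z_r(q)\xi\|^2=\|\xi\|_{H_r}^2+(1-r^2/|q|^2)\|X_r(q)\xi\|_{P_r}^2 .
$$
This proves both claims on $W_r^*W_r$. On $|q|=r$ it is Kalman's (1964) return difference identity. By the identity theorem, away from poles,
$$
Z_r(p)^*Z_r(q)=H_r,\qquad p=r^2/\bar q,\quad r\le|q|\le re^\sigma. \tag{7}
$$

Next we bound
$$
\Phi(p)=\begin{bmatrix}I\\-K_1\end{bmatrix}\big(I-p(A-BK_1)\big)^{-1},\qquad|p|\le r .
$$
Write $\Phi(p)x=\sum_tp^tz_t$ and $v_t=\|(A-BK_1)^tx\|_{P_1}^2$. By (2) and (3), $\|z_t\|^2=v_t-v_{t+1}$ and $v_t\le w^{-2t}v_0$. Summation by parts gives
$$
\sum_tw^t\|z_t\|^2=v_0+(w-1)\sum_{t\ge1}w^{t-1}v_t\le2v_0\le2\kappa\|x\|^2 .
$$
Since $r^2/w\le e^{-\mu/2}\le1-\mu/3$, the Cauchy–Schwarz inequality yields $\|\Phi(p)\|^2\le2\kappa/(1-r^2/w)\le6\kappa/\mu$.

Now take $q,p$ as in (7), and let $\zeta=(x,u)=Z_r(q)\xi$. Define
$$
\zeta'=(x',u')=\zeta-(1-p/q)\Phi(p)x .
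$$
As $0\le1-p/q\le2\sigma$, we have $\|\zeta'-\zeta\|\le2\sigma\sqrt{6\kappa/\mu}\,\|\zeta\|\le\|\zeta\|/2$.

The operator $[I-pA\;\;-pB]$ maps $\zeta$ to $(1-p/q)x$, and it is a left inverse of $\Phi(p)$. Hence $x'=p(Ax'+Bu')$. This means that $\zeta'=Z_r(p)\xi'$ with $\xi'=\bar K_r\zeta'$. By (7) and (3),
$$
\tfrac12\|\zeta\|^2\le|\zeta'^*\zeta|=|\xi'^*H_r\xi|\le\tfrac32\sqrt\kappa\,\|\zeta\|\,\|H_r\xi\| .
$$
Thus $\|W_r(q)\|\le3\sqrt{\kappa\|H_r\|}\le5\kappa L$ on the annulus away from poles, so the annulus contains no pole. By (3) there is none in $|q|\le r$ either, and the maximum principle completes the proof. ∎

Lemma 2 sets both the rollout length and the discount increment in the algorithm below. The number $c>0$ is a small absolute constant.

> **Algorithm 1: Discount policy gradient with impulse rollouts**
>
> **Input:** $\kappa$ and $L$. Set $\ell=4\log(\kappa L/c)$, $\varepsilon=c/\ell$, $K^0=0$ and $r_0=\varepsilon/(2L)$.
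>
> **For** $i=0,1,\dots$
> 1. Set $\sigma_i=\sigma(r_i)$ and $\tau_i=\lceil8\ell/\sigma_i\rceil$.
> 2. Run the $m$ impulse rollouts of $K^i$ for $\tau_i$ steps.
> 3. Compute $K^{i+1}$ from (6) with $\gamma=r_i^2$.
> 4. Set $r_{i+1}=\min\{1,\ r_i\exp(\varepsilon^2\sigma_i/\ell)\}$.
> 5. If $r_{i+1}=1$, return $K^{i+1}$.

## 4 Main Results

The iterates need not approach $K_r$ in norm, because most directions of the state space are never observed. We measure their error only along the optimal response:
$$
\delta_r(K)=H_r^{1/2}(\bar K-\bar K_r)W_r=H_r^{1/2}\bar KW_r-I,\qquad\operatorname{err}_r(K)=|\delta_r(K)|_r .
$$
The function $\delta_r(K)$ vanishes at $q=0$. If $\operatorname{err}_r(K)<1$, the maximum principle and Lemma 1 give
$$
r\rho(A-BK)<1,\qquad Z_KH_r^{-1/2}=W_r\big(I+\delta_r(K)\big)^{-1}. \tag{8}
$$

Fix $r$, and let $\sigma=\sigma(r)$ and $\tau=\lceil8\ell/\sigma\rceil\le80\kappa\ell+1$. For small $c$ we have $e^{-\ell}\le\varepsilon^2$ and $1+\log(\tau+1)\le\ell$. In Lemmas 3 and 4, the constants in $\mathcal O$ do not depend on $c$. Both proofs use the following two estimates.

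First, call $f$ *regular* if it is analytic and bounded by $e^\ell$ on $|q|\le re^\sigma$. By Lemma 2 and (3), $W_r$ is regular. So is $H_{r'}^{1/2}MW_r$ whenever $r'\le1$ and $\|M\|\le2\sqrt\kappa$. In particular, $\delta_r(K)$ is regular for admissible $K$. For regular $f$, Hadamard's three-circle theorem gives
$$
|f|_{re^{\theta\sigma}}\le|f|_r^{1-\theta}e^{\theta\ell},\qquad0\le\theta\le1. \tag{9}
$$

Second, for a function on a circle, let $\mathcal T$ keep the Fourier modes $0,\dots,\tau$, and let $\mathcal T_+$ keep the modes $1,\dots,\tau$. Both are convolutions with kernels bounded by $\min\{\tau+1,\pi/|\psi|\}$ at angle $\psi$. Each therefore increases the supremum norm by a factor of at most $1+\log(\tau+1)\le\ell$. If $f$ is analytic on $|q|\le\varrho'$, the maximum principle applied to $(f-\mathcal Tf)/q^\tau$ gives
$$
|f-\mathcal Tf|_\varrho\le2\ell\,(\varrho/\varrho')^\tau|f|_{\varrho'},\qquad\varrho\le\varrho'. \tag{10}
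$$

We first show that one policy update essentially squares the error. The lemma allows slightly inexact data, which is used in Appendix B.

**Lemma 3.** *Let $K$ be admissible with $\operatorname{err}_r(K)\le\varepsilon$. Suppose that $\hat Z=\sum_{t\le\tau}\hat Z_tq^t$ satisfies $\hat Z_0=Z_0$ and $|\hat Z-\mathcal TZ_K|_r\le e^{-2\ell}$. Then the update (6) satisfies $\operatorname{err}_r(K^+)=\mathcal O(\ell\varepsilon^2)$.*

*Proof.* Write $H=H_r$, $W=W_r$, $\delta=\delta_r(K)$, $\delta^+=\delta_r(K^+)$ and $F=(I+\delta)^{-1}$.

We begin with the truncation error. Let $\theta=\log(1/\varepsilon)/(2\ell)\le1/4$. Then $e^{\theta\ell}=\varepsilon^{-1/2}$ and $e^{-\theta\sigma\tau}\le\varepsilon^4$. By (9),
$$
|\delta|_{re^{\theta\sigma}}\le\varepsilon^{1/4}\le\tfrac12, \tag{11}
$$
so $F$ is analytic and bounded by $2$ on that disc. For regular $f$, (9) and (10) give
$$
|fF-\mathcal T(fF)|_r\le4\ell\varepsilon^{7/2}(1+|f|_r)\le\varepsilon^2(1+|f|_r). \tag{12}
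$$

All remaining estimates are uniform on $|q|=r$. By (8) and (12), $\hat ZH^{-1/2}=WF+\mathcal O(\varepsilon^2)$. Since $W^*W=I$,
$$
H^{-1/2}\hat Z^*\hat ZH^{-1/2}=F^*F+\mathcal O(\varepsilon^2)=I-\delta-\delta^*+\mathcal O(\varepsilon^2).
$$
For $0\le t\le\tau$, the $t$-th Fourier mode of $\hat Z^*\hat Z$ is $C_tq^t$. The function $\delta$ has only positive modes, and $\delta^*$ has only negative ones. Taking the mean, and separately applying $\mathcal T_+$, we obtain
$$
H^{-1/2}C_0H^{-1/2}=I+\mathcal O(\varepsilon^2),\qquad
\sum_{t=1}^\tau H^{-1/2}C_tH^{-1/2}q^t=-\mathcal T\delta+\mathcal O(\ell\varepsilon^2). \tag{13}
$$

Let $\hat X$ be the upper block of $\hat Z$. For admissible $K'$, we have $\|H^{1/2}(K'-K_r)\|\le e^\ell$, so (8) gives
$$
H^{1/2}(K'-K_r)\hat XH^{-1/2}=\mathcal T\big(\delta_r(K')F\big)+\mathcal O(\varepsilon^2). \tag{14}
$$
For $K'=K$, the right side equals $\mathcal T\delta+\mathcal O(\ell\varepsilon^2)$. Combining this with (13) and $|\mathcal T\delta|_r\le\ell\varepsilon\le1$, the first-order terms cancel:
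$$
H^{1/2}\mathcal R(K_r)H^{-1/2}=-\mathcal T\delta+\mathcal T\delta+\mathcal O(\ell\varepsilon^2)=\mathcal O(\ell\varepsilon^2).
$$

By (13), replacing $C_0^{\pm1/2}$ with $H^{\pm1/2}$ changes the objective of (6) by a factor of at most $2$. Since $K_r$ is feasible in (6), it follows that $H^{1/2}\mathcal R(K^+)H^{-1/2}=\mathcal O(\ell\varepsilon^2)$ as well.

Finally, $\mathcal R(K^+)-\mathcal R(K_r)=(K^+-K_r)\hat X$. Hence (14) gives $\mathcal T(\delta^+F)=\mathcal O(\ell\varepsilon^2)$. Applying (12) with $f=\delta^+$,
$$
|\delta^+|_r\le2|\delta^+F|_r\le\mathcal O(\ell\varepsilon^2)+2\varepsilon^2(1+|\delta^+|_r),
$$
and rearranging proves the lemma. ∎

Next we bound the effect of raising the discount factor.

**Lemma 4.** *Let $K$ be admissible and $r\le r'\le\min\{1,re^{\varepsilon^2\sigma/\ell}\}$. Then $\operatorname{err}_{r'}(K)=\mathcal O(\operatorname{err}_r(K)+\ell\varepsilon^2)$.*

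*Proof.* The function $V=H_{r'}^{1/2}\bar K_{r'}W_r$ is regular, and $V(0)=H_{r'}^{1/2}H_r^{-1/2}$. Lemma 1 and analytic continuation give $W_r=W_{r'}V$ on $|q|\le r'$. Multiplying by $H_r^{1/2}\bar K_r$ shows that $V^{-1}=H_r^{1/2}\bar K_rW_{r'}$, which is also analytic on that disc.

We now work on $|q|=r'$. By (9), $\|W_r\|\le e^{\varepsilon^2}$ there. Together with Lemma 2, this gives
$$
V^*V=W_r^*W_r=I+\mathcal O(\varepsilon^2).
$$
Therefore $V-(V^{-1})^*=(V^{-1})^*(V^*V-I)=\mathcal O(\varepsilon^2)$. The function $(V^{-1})^*$ has no positive Fourier modes, so $\mathcal T_+V=\mathcal O(\ell\varepsilon^2)$. By (10), $|V-\mathcal TV|_{r'}\le2\ell e^{-\sigma\tau/2}e^\ell\le\varepsilon^2$. Thus $V=V(0)+\mathcal O(\ell\varepsilon^2)$, and consequently
$$
\|V(0)\|=\mathcal O(1),\qquad V(0)V^{-1}=I+\mathcal O(\ell\varepsilon^2).
$$

From $W_{r'}=W_rV^{-1}$ we get
$$
I+\delta_{r'}(K)=V(0)\big(I+\delta_r(K)\big)V^{-1}.
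$$
Hence $\operatorname{err}_{r'}(K)=\mathcal O(|\delta_r(K)|_{r'}+\ell\varepsilon^2)$. Since $\varepsilon^2\ge e^{-\ell}$, (9) gives $|\delta_r(K)|_{r'}\le e^{2\varepsilon^2}(\operatorname{err}_r(K)+\varepsilon^2)$, which completes the proof. ∎

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds under Assumptions 1 and 2, for every $n\le\infty$.*

*(a) Algorithm 1 stops after $\mathcal O(\sqrt\kappa\log^4(\kappa L))$ iterations and returns a gain $K$ with $\rho(A-BK)<e^{-1/(10\kappa\ell)}$.*

*(b) It uses $\mathcal O(m\kappa\log^5(\kappa L))$ simulator steps in total.*

*(c) Suppose that past transitions are stored, and that any pair $(x,u)$ in the span of earlier pairs is answered by linearity. Then it uses at most $\min\{n+m,\ \mathcal O(m\kappa\log(\kappa L))\}$ simulator steps.*

*Proof.* We show by induction that $\operatorname{err}_{r_i}(K^i)\le\varepsilon$. At $r=r_0$, the zero input shows that $P_r\preceq(1-r^2L^2)^{-1}I\preceq2I$. Then (2) with $u=0$ gives $\|H_r^{1/2}K_r\|^2\le2r^2L^2\le\varepsilon^2$. Since $|W_r|_r=1$, the claim holds for $i=0$.

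If it holds for $i$, Lemmas 3 and 4 give
$$
\operatorname{err}_{r_{i+1}}(K^{i+1})=\mathcal O(\ell\varepsilon^2)=\mathcal O(c)\,\varepsilon\le\varepsilon
$$
once $c$ is small enough. We fix such a $c$, so that $\ell=\mathcal O(\log(\kappa L))$.

The output satisfies $\operatorname{err}_1(K)\le\varepsilon$. Apply (11) at $r=1$, where $\sigma=1/(10\kappa)$ and $\theta\ge1/\ell$. It shows that $\bar KZ_{K_1}$ is invertible on $|q|\le e^{1/(10\kappa\ell)}$. Lemma 1 and (3) then give the bound on $\rho(A-BK)$.

To count iterations, let $s_i=\log(1/r_i)$ and $\omega=\varepsilon^2/\ell=c^2/\ell^3$. Note that $s_0\le\ell$. Every iteration except the last has $s_i-s_{i+1}=\omega\sigma_i$, and $\sigma(e^{-s})\le\sigma_i$ for $s\le s_i$. The number of iterations is therefore at most
$$
1+\frac1\omega\int_0^{s_0}\frac{ds}{\sigma(e^{-s})}\le1+\frac{10\sqrt\kappa\,(2+s_0)}{\omega}=\mathcal O(\sqrt\kappa\,\ell^4),
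$$
which proves (a). In the same way,
$$
\sum_i\frac1{\sigma_i}\le10\kappa+\frac1\omega\int_0^{s_0}\frac{ds}{\sigma(e^{-s})^2}\le10\kappa+\frac{100\kappa(\log\kappa+s_0)}\omega=\mathcal O(\kappa\ell^4).
$$
Iteration $i$ uses $m\tau_i\le9m\ell/\sigma_i$ steps, which proves (b).

For (c), let $\bar\tau=\max_i\tau_i\le80\kappa\ell+1$. Every queried state lies in the range of $[B,AB,\dots,A^{\bar\tau-2}B]$. So the queried pairs span a space of dimension at most $\min\{n,m(\bar\tau-1)\}+m$. Each actual call to the simulator raises the dimension of the stored span by one. ∎

For comparison, (1) is at least $(3n-1)\log(1/\gamma^0)$, and it counts only outer iterations. The bounds in (a) and (b) stay fixed along any family of systems with bounded $m$, $\kappa$ and $L$.

## 5 Lower bound analysis

We now show that no algorithm can do substantially better. In the hard systems, the unstable coordinates are observed only after mixing with a slowly decaying echo of past inputs. A stabilizing gain must cancel this echo, and each query reveals little of it.

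Fix integers $k\ge3$ and $b\ge1$, and a number $\lambda\ge2$. Set $d=24mkb$, $a=e^{-1/k}$ and $\beta=k^{-1/2}$. Let $G$ consist of the first $m$ columns of $I_d$. Let $\Theta$ be a Haar-distributed $d\times d$ unitary matrix. Independently, let $E\in\mathbb C^{m\times d}$ have independent, centered, circular Gaussian entries of variance $1/d$. Consider
$$
v_{t+1}=\lambda(v_t+\beta u_t),\qquad y_{t+1}=a\Theta y_t+\beta Gu_t,\qquad x_t=\big(v_t+\operatorname{Re}(Ey_t),\ y_t\big), \tag{15}
$$
with $v_t\in\mathbb R^m$ and $y_t\in\mathbb C^d\cong\mathbb R^{2d}$. In the state $x_t$, this is a real linear system of dimension $m+2d\le49mkb$.

A *probe* at $w\in\mathbb C^d$ returns $(\Theta w,Ew)$. One simulator step can be answered with two probes, at $y_t$ and $y_{t+1}$. By Gram–Schmidt, probes may be taken orthonormal.

Suppose that the probes are chosen by a deterministic adaptive rule. Let $\Pi_j$ project onto the span of the first $j$ probes, and set $\Pi_j^\perp=I-\Pi_j$ and $\mathcal I_j=(\operatorname{range}\Theta\Pi_j)^\perp$. Unitary invariance and induction on $j$ give the following conditional laws.

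**(F)** Given the first $j$ answers, $\Theta$ restricted to $\ker\Pi_j$ is a uniformly random isometry onto $\mathcal I_j$. Independently of it, $E\Pi_j^\perp$ is distributed as $E'\Pi_j^\perp$ for a fresh copy $E'$ of $E$.

We need two lemmas, both proved in Appendix A. The first says that much of the echo remains unexplored at each frequency.

**Lemma 6.** *Let $j_0=2mkb$, fix $|q|=1$, and set $Y=(I-aq\Theta)^{-1}G$ and $\Lambda=Y^*\Pi_{j_0}^\perp Y/k$. For every adaptive rule, $\mathbb E(-\log\det\Lambda)_+\le39mb$.*

**Lemma 7.** *Let $\Xi\in\mathbb C^{m\times m}$ have independent rows. Suppose that each row $g$ has jointly Gaussian real and imaginary parts, an arbitrary mean, and covariance $\mathbb E(g-\mathbb Eg)^*(g-\mathbb Eg)\succeq\Sigma\succ0$. Then*
$$
\mathbb E\big(\log\det(m\Sigma)-\log|\det\Xi|^2\big)_+\le3m .
$$

**Theorem 8.** *There is an absolute constant $c_1$ such that the following holds for $\kappa,L\ge c_1$ and $n\ge c_1m$. Suppose that a randomized algorithm makes at most $N$ adaptive simulator steps. Suppose also that it returns a stabilizing gain with probability at least $1/2$ for every system of these dimensions satisfying Assumptions 1 and 2. Then*
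$$
N=\Omega\big(\min\{n,\ m\kappa\log L\}\big).
$$

*Proof.* We first check the assumptions for (15). A real standard Gaussian $m\times d$ matrix has expected norm at most $\sqrt m+\sqrt d$. Hence $\mathbb E\|E\|\le2$, and $\|E\|\le16$ with probability at least $7/8$.

The feedback $u=-v/\beta$ gives $\|u_0\|^2=k\|v_0\|^2$, and $v_t=u_t=0$ for $t\ge1$. It also gives $\|y_1\|\le\|y_0\|+\|v_0\|$ and $\sum_{t\ge1}\|y_t\|^2\le k\|y_1\|^2$. So the system is stabilizable. When $\|E\|\le16$, it satisfies
$$
\|P_1\|\le c_2k,\qquad\|[A\;\;B]\|\le c_2\lambda \tag{16}
$$
for an absolute constant $c_2$.

We claim that if $\lambda=e^{c_3b}$ for a large absolute constant $c_3$, then any algorithm with $N\le mkb$ stabilizes (15) with probability at most $1/4$. By fixing its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $j_0=2mkb$ orthonormal probes.

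Write its output as $u=-K_v(v+\operatorname{Re}Ey)-K_yy$, with $K_y$ real-linear. Let $M(q)$ be the transfer function from $u$ to $K_yy$. It is analytic on $|q|\le1$ and depends only on $K_y$ and $\Theta$. With $\tilde Y=(I-aq\overline\Theta)^{-1}G$, the transfer functions from $u$ to $v$ and to $\operatorname{Re}Ey$ are
$$
\frac{\lambda\beta q}{1-\lambda q}I\qquad\text{and}\qquad\frac{\beta q}2\big(EY+\overline E\tilde Y\big).
$$
Apply (5) to the zero gain and $K$. Up to a factor with no zero in $|q|\le1$, the polynomial $\det(I-q(A-BK))$ equals the determinant of
$$
\lambda\beta qK_v+(1-\lambda q)\Big[I+M(q)+\frac{\beta q}2K_v\big(EY+\overline E\tilde Y\big)\Big].
$$
At $q=1/\lambda$ this matrix is $\beta K_v$. A singular $K_v$ therefore never stabilizes, so we may assume that $K_v$ is always invertible. Write the matrix as $K_v\chi(q)$, so that $\chi(1/\lambda)=\beta I$.

If $K$ stabilizes, then $\log|\det\chi|^2$ is harmonic on the closed unit disc. With $\nu$ the Poisson measure of the point $1/\lambda$ on the unit circle, this gives
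$$
\int\log|\det\chi|^2\,d\nu=-m\log k. \tag{17}
$$

Now fix $|q|=1$, and condition on the answers and on $\Theta$. By (F), the rows of $\chi(q)$ are independent and Gaussian. By circularity, the contributions of $E$ and $\overline E$ are uncorrelated. So each row has covariance at least
$$
\Sigma=\frac{(\lambda-1)^2\beta^2}{4d}\,Y^*\Pi_{j_0}^\perp Y=\frac{(\lambda-1)^2}{4d}\Lambda .
$$
Set $h=\log\frac{(\lambda-1)^2}{96b}$. Then $\log\det(m\Sigma)=mh-m\log k+\log\det\Lambda$. Lemmas 6 and 7 give
$$
\mathbb E\big(mh-m\log k-\log|\det\chi(q)|^2\big)_+\le42mb .
$$
Integrate this inequality against $\nu$. By (17), the integral of the positive part is at least $mh$ whenever $K$ stabilizes. Markov's inequality bounds the success probability by $42b/h$, which is at most $1/4$ for large $c_3$. This proves the claim.

Finally, choose
$$
k=\Big\lfloor\min\Big\{\frac\kappa{c_2},\frac n{49m}\Big\}\Big\rfloor,\qquad
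b=\Big\lfloor\min\Big\{\frac{\log(L/c_2)}{c_3},\frac n{49mk}\Big\}\Big\rfloor .
$$
For large $c_1$, we have $k\ge3$, $b\ge1$ and $mkb=\Omega(\min\{n,m\kappa\log L\})$. Pad (15) to dimension $n$ with decoupled coordinates that are mapped to zero. These do not affect stability.

By (16), the assumptions hold with probability at least $7/8$. The algorithm in the theorem therefore succeeds with probability at least $7/16>1/4$, so $N>mkb$. ∎

In the range of Theorem 8, the lower bound and Theorem 5(c) differ by a factor $\mathcal O(1+\log\kappa/\log L)$. For $L\ge\kappa$, the optimal number of simulator steps is thus $\Theta(\min\{n,m\kappa\log L\})$. When $m=1$, the hard systems have a single unstable eigenvalue. A small number of unstable modes therefore does not by itself make stabilization cheap.

## 6 Conclusion and future work

A discount PG method with one update per discount factor stabilizes any stabilizable linear system in $\tilde{\mathcal O}(m\kappa)$ simulator steps, in any state dimension. In high dimension, no algorithm improves on this by more than logarithmic factors. The results are theoretical; the constants are not optimized, and no experiments are reported.

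Three questions remain open. The first is whether the factor $\log\kappa$ in Theorem 5(c) is necessary when $L$ is bounded. The second is whether ridge regression can replace the projection (6) at the same simulation cost. The third is the optimal cost under process noise, for which Appendix B gives only a polynomial bound.

## References

- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
- J. Freudenberg and D. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. IEEE Trans. Automatic Control, 1985.
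- G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. IEEE Trans. Automatic Control, 1971.
- H. Hjalmarsson, M. Gevers, S. Gunnarsson and O. Lequin. Iterative feedback tuning: theory and applications. IEEE Control Systems Magazine, 1998.
- Y. Hu, A. Wierman and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.
- R. E. Kalman. When is a linear control system optimal? J. Basic Engineering, 1964.
- A. Lamperski. Computing stabilizing linear controllers via policy iteration. IEEE CDC, 2020.
- J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620, 2021a.
- J. C. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021b.
- L. F. Toso, L. Ye and J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348, 2025.
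- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035, 2022.
- S. W. R. Werner and B. Peherstorfer. On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474, 2022.
- G. T. Wilson. The factorization of matricial spectral densities. SIAM J. Applied Mathematics, 1972.
- J. Zabczyk. Remarks on the control of discrete-time distributed parameter systems. SIAM J. Control, 1974.
- X. Zeng, Z. Liu, Z. Du, N. Ozay and M. Sznaier. On the hardness of learning to stabilize linear systems. arXiv:2311.11151, 2023.
- A. Zhang, M. Chi, X. Wang and L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
- Z. Zhang, Y. Nakahira and G. Qu. Stabilizing linear systems under partial observability: sample complexity and fundamental limits. arXiv:2503.16756, 2025.
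- F. Zhao, X. Fu and K. You. Learning stabilizing controllers of linear systems via discount policy gradient. arXiv:2112.09294, 2021.
- F. Zhao, X. Fu and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. IEEE Trans. Automatic Control, 2025.

## Appendix A. Proofs for the lower bound

*Proof of Lemma 6.* Let $p=aq$, and define
$$
S_j=(I-p\Theta\Pi_j)^{-1},\qquad\Gamma_j=\Pi_j^\perp S_jG .
$$
Both are determined by the first $j$ answers, and $\Gamma_0=G$. Steps 1–3 show that for every adaptive rule,
$$
\mathbb E\log\det\Gamma_j^*\Gamma_j\ge-12j/k,\qquad j\le3mkb=d/8. \tag{18}
$$
The proof is by induction on $j$, so we may assume that $\Gamma_j$ has rank $m$ almost surely.

*Step 1: two facts about $S_j$.* For $z\in\mathcal I_j$, the decomposition $S_jz=z+p\Theta\Pi_jS_jz$ is orthogonal. Hence
$$
\|p\Pi_j^\perp S_jz\|^2=\|z\|^2-(1-a^2)\|S_jz\|^2 . \tag{19}
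$$
Let $w$ be the next probe, and take $z=\Theta w$. By (F), $z$ is conditionally uniform on the unit sphere of $\mathcal I_j$. Set $\vartheta=p\Pi_j^\perp S_jz$ and $t=w^*\vartheta$. By (19), $|t|\le\|\vartheta\|<1$. The Sherman–Morrison formula gives
$$
S_{j+1}=S_j+\frac{pS_jzw^*S_j}{1-t},\qquad
\Gamma_{j+1}=(I-ww^*)\Big(\Gamma_j+\frac{\vartheta\,w^*\Gamma_j}{1-t}\Big). \tag{20}
$$
The increment of $S_j$ averages to zero under $z\mapsto e^{i\psi}z$, so $\mathbb ES_j=I$ for all $j$. Moreover,
$$
S_j(I-a^2\Theta\Pi_j\Theta^*)S_j^*=S_j+S_j^*-I,
$$
and the middle factor on the left dominates the projector onto $\mathcal I_j$. Taking traces and expectations bounds the Frobenius norm of the restriction:
$$
\mathbb E\big\|S_j|_{\mathcal I_j}\big\|_F^2\le d. \tag{21}
$$

*Step 2: the effect of one probe.* Let $\Delta=\det\Gamma_{j+1}^*\Gamma_{j+1}/\det\Gamma_j^*\Gamma_j$. By (20), $\Delta$ does not change when $\Gamma_j$ is multiplied on the right by an invertible matrix. We may therefore assume that $\Gamma_j$ has orthonormal columns and that the last $m-1$ of them are orthogonal to $w$. We may also write the first column as $\alpha_1w+\alpha_2w'$, with $\alpha_1,\alpha_2\ge0$ and $\alpha_1^2+\alpha_2^2=1$. Here $w'$ is a unit vector orthogonal to $w$ and to the other columns.

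Let $\mathcal V$ be the span of $w$, $w'$ and those other columns. Let $\vartheta'$ be the component of $\vartheta$ orthogonal to $\mathcal V$. Only the first column changes in (20), and $\Delta$ is its new squared distance from the span of the others. Thus
$$
|1-t|^2\Delta=|\alpha_2+\phi|^2+\alpha_1^2\|\vartheta'\|^2,\qquad\phi=\alpha_1w'^*\vartheta-\alpha_2t .
$$
By concavity of the logarithm,
$$
\log\Delta\ge-\log|1-t|^2+\alpha_2^2\log|1+\phi/\alpha_2|^2+\alpha_1^2\log\|\vartheta'\|^2,
$$
where the middle term is omitted if $\alpha_2=0$.

Both $t$ and $\phi$ are complex-linear in $z$. Average over the phase of $z$. By Jensen's formula, the first term has mean zero and the second has nonnegative mean. Since $\|\vartheta'\|\le1$, we obtain $\mathbb E\log\Delta\ge\mathbb E\log\|\vartheta'\|^2$.

*Step 3: the size of $\vartheta'$.* Given the past, $\|\vartheta'\|^2$ is a Hermitian form in $z\in\mathcal I_j$, with eigenvalues $\eta_i\in[0,1]$. By (19), (21) and $\dim\mathcal V=m+1$,
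$$
\mathbb E\sum_i(1-\eta_i)\le(1-a^2)d+m+1\le3d/k .
$$
On $\mathcal I_j\cap\ker\Pi_j\cap\mathcal V^\perp$ we have $\vartheta'=pz$. This space has dimension at least $d-2j-m-1\ge d/2+2$. So at least $d/2+2$ of the $\eta_i$ are at least $a^2\ge1/2$.

In distribution, $\|\vartheta'\|^2=\sum_i\eta_i\xi_i/\sum_i\xi_i$, where the $\xi_i$ are independent standard exponentials. Using $-\log x\le(1-x)/x$,
$$
-\log\|\vartheta'\|^2\le\sum_i(1-\eta_i)\frac{\xi_i}{\sum_l\eta_l\xi_l}.
$$
For each $i$, the denominator is at least half the sum of $d/2+1$ exponentials that are independent of $\xi_i$. The reciprocal of such a sum has mean $2/d$. Each fraction thus has mean at most $4/d$. Hence $\mathbb E\log\Delta\ge-12/k$, which proves (18).

*Step 4: from $\Gamma_j$ to $\Lambda$.* Extend the given rule by $k$ further rounds. In round $i=0,\dots,k-1$, probe an orthonormal basis of the range of $\Gamma_{j_i}$, where $j_i=j_0+im$. This range is orthogonal to all earlier probes. If $\Pi^{(i)}$ projects onto it, then $\sum_i\Pi^{(i)}\preceq\Pi_{j_0}^\perp$.

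Fix $j=j_i$ and $\xi\in\mathbb C^m$, and let $g=\Pi_j^\perp Y\xi$. From $(I-p\Theta\Pi_j)Y=G+p\Theta\Pi_j^\perp Y$ we get
$$
g=\Gamma_j\xi+p\Pi_j^\perp S_j\Theta g .
$$
Since $\Theta g\in\mathcal I_j$, (19) gives $\|g-\Gamma_j\xi\|\le\|g\|$. Equivalently, $\operatorname{Re}\,g^*\Gamma_j\xi\ge\frac12\|\Gamma_j\xi\|^2$. Hence $\|\Pi^{(i)}Y\xi\|=\|\Pi^{(i)}g\|\ge\frac12\|\Gamma_j\xi\|$, and summing over the rounds gives
$$
\Lambda\succeq\frac1{4k}\sum_{i=0}^{k-1}\Gamma_{j_i}^*\Gamma_{j_i}.
$$
Concavity of $\log\det$ and (18) now give $\mathbb E\log\det\Lambda\ge-m\log4-36mb\ge-38mb$.

Finally, the invariance of $\Theta$ under scalar phases gives $\mathbb E\operatorname{Tr}Y^*Y=m/(1-a^2)\le mk$. So $\mathbb E(\log\det\Lambda)_+\le\mathbb E\operatorname{Tr}\Lambda\le m$, and the lemma follows. ∎

*Proof of Lemma 7.* After multiplying $\Xi$ on the right by $\Sigma^{-1/2}$, we may assume that $\Sigma=I$. We have $|\det\Xi|^2=\prod_j\|g_j\|^2$, where $g_j$ is the component of row $j$ orthogonal to the earlier rows.

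Given those rows, $g_j$ is a real Gaussian vector of total variance $V_j\ge m-j+1$. In its principal axes,
$$
\|g_j\|^2/V_j\ge\sum_i\pi_i(\xi_i+t_i)^2,
$$
with standard normal $\xi_i$, constants $t_i$, and weights $\pi_i\ge0$ that sum to one. The function $(-\log x)_+$ is convex and nonincreasing, so
$$
\mathbb E\big(-\log(\|g_j\|^2/V_j)\big)_+\le\frac1{\sqrt{2\pi}}\int_{-1}^1\log\frac1{x^2}\,dx\le2 .
$$
Summing over $j$ and using $\prod_jV_j\ge m!\ge(m/e)^m$ proves the lemma. ∎

## Appendix B. Extension to process noise

Suppose that the simulator follows $x_{t+1}=Ax_t+Bu_t+w_t$, with independent zero-mean noise satisfying $\mathbb E\|w_t\|^2\le\varsigma^2$. Replace each rollout in Algorithm 1 by the average of $S$ independent copies.

**Corollary 9.** *There is an absolute constant $c_4$ such that, if $S\ge m\varsigma^2(\kappa L)^{c_4}/\eta^2$, then Theorem 5(a) holds with probability at least $1-\eta$.*

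*Proof.* Suppose that the current gain $K$ satisfies $\operatorname{err}_r(K)\le\varepsilon$. By (5),
$$
\big(I-q(A-BK)\big)^{-1}=\big(I+X_K(K_r-K)\big)\big(I-q(A-BK_r)\big)^{-1}.
$$
On $|q|=r$, (3) bounds the last factor by $2\kappa^{3/2}$, and (8) gives $\|X_K\|\le3\sqrt\kappa L$. The product is thus at most $14\kappa^{5/2}L\le e^\ell$. Cauchy's estimate gives $r^t\|(A-BK)^t\|\le e^\ell$ for all $t$.

At each time, the $n\times m$ matrix of averaged noise has expected norm at most $\varsigma\sqrt{m/S}$. Therefore
$$
\mathbb E\,|\hat Z-\mathcal TZ_K|_r\le2\sqrt\kappa\,\tau^2e^\ell\varsigma\sqrt{m/S}.
$$
By Markov's inequality, the data condition of Lemma 3 fails with conditional probability at most $2\sqrt\kappa\,\tau^2e^{3\ell}\varsigma\sqrt{m/S}$. The quantities $\tau$ and $e^\ell$, and the number of iterations, are all polynomial in $\kappa L$. A union bound over the first failing iteration shows that, for large $c_4$, the induction in Theorem 5 goes through with probability at least $1-\eta$. ∎
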